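\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CO}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

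\begin{document}

\title{Convergence of Computed Gradients for a Controlled Sweeping Process with Nonsmooth Sweeping Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponential penalty method is known to approximate the \emph{global} minimum of an optimal control problem over a sweeping process. We prove that it also approximates \emph{derivatives}. Suppose that the constraints satisfy the constant rank condition, and that the system with penalty parameter $\gamma$ is integrated by an explicit Runge--Kutta method with step $\tau=o(1/\gamma)$. Then the computed gradients converge to the true gradient at almost every piecewise constant control, and their limits obey the chain rule along every Lipschitz curve of controls. Nothing is assumed about the number or the nature of the contacts. This leads to a gradient algorithm with a single loop. Neither condition can be dropped. At a corner, the gradients of Euler's method can fail to converge for arbitrarily small fixed values of $\gamma\tau$. Without constant rank, the penalized problems can have asymptotically dense local minimizers, although the data are $\CO^\infty$ and the true cost is a nonzero linear function of the control.
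\end{abstract}

\section{Introduction}

A \emph{sweeping process} is a differential inclusion in which a normal cone keeps the state inside a prescribed set $C$. The model is due to Moreau \cite{moreau}, and it is used for plasticity, electrical circuits and crowd motion. Its right-hand side is discontinuous, so that the usual numerical methods of optimal control do not apply directly.

De Pinho, Ferreira and Smirnov \cite{pinho,pinhonum} proposed to replace the normal cone by an exponential penalty term and to optimize over piecewise constant controls. Nour and Zeidan extended this method to nonconvex smooth sets in \cite{NZsmooth}, and to finite intersections of smooth sublevel sets in \cite{NZ}. Nour \cite{nour} has recently treated moving sets. These convergence theorems concern \emph{global} minimizers of the \emph{exactly integrated} penalized problems. Those problems are nonconvex, and the computations in \cite{NZ,nour} use a local search, the Nelder--Mead method, coupled with a Runge--Kutta scheme. Uniform convergence of the costs says nothing about what a local method finds. Nor does it justify the use of gradients, which large problems require.

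The difficulty is known in related settings. Stewart and Anitescu \cite{SA} showed that time stepping for a discontinuous differential equation gives wrong sensitivities however small the step. They also showed, for one switching surface and nondegenerate trajectories, that smoothing repairs this if the step is small relative to the smoothing parameter. Our step size condition is theirs. The methods of \cite{FESD,FESD2} obtain correct sensitivities by locating the switches, under regularity assumptions on the switching structure. Marx and Pauwels \cite{MP} proved a chain rule, in the sense of \cite{BP}, for flows of path differentiable vector fields, which are in particular \emph{Lipschitz}. Schechtman \cite{schechtman} treated limits of gradients of \emph{definable} families of functions. None of these results covers a sweeping process whose trajectories may graze the boundary, meet several faces at once, or change faces infinitely often. Indeed, for a polyhedron with an obtuse corner, the solution map is not even directionally differentiable on the space of Lipschitz inputs \cite{BC}.

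The goal of this paper is to determine when the method of \cite{NZ}, fully discretized, computes correct gradients. Let $\gamma$ be the penalty parameter and $\tau$ the integration step. Our main result, Theorem \ref{main}, states that if $\gamma\tau\to0$ and the constraints have constant rank, then the computed gradients converge to the true one at almost every control. Moreover, all their limits obey the chain rule along \emph{every} Lipschitz curve of controls, including curves that lie in the set where the cost is not differentiable. This second property is the one that a descent method needs. The rank condition holds for all polyhedra, and whenever the active gradients are linearly independent. Theorems \ref{step} and \ref{fold} show that neither condition can be dropped. In particular, under the hypotheses of \cite{NZ} alone, \emph{every} control can be a limit of local minimizers of the penalized problems while the true problem has only one stationary point.

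The main obstacle is the following. The discrete adjoints converge to solutions of the adjoint system of the maximum principle of \cite{NZpmp}. At a corner that system does not determine the jump of the adjoint arc, and its solutions may produce any gradient whatsoever (Remark \ref{needH}). We show that the missing information is the \emph{conservation of the Hamiltonian}. On one hand, the scheme conserves the Hamiltonian in the limit when $\gamma\tau\to0$. On the other hand, for almost every member of a one-parameter family of trajectories, the variation of the state at \emph{every} contact time is a shift in time plus a vector tangent to all active faces. Hence this one scalar conservation law suffices, whatever the number of faces involved.

The paper is organized as follows. Section \ref{notation} fixes the notation and states the problem. Section \ref{hypo} contains the hypotheses, the scheme and the preparatory estimates. In Section \ref{key} we prove four key propositions. The main result and the algorithm are given in Section \ref{algo}, the two counterexamples in Section \ref{examples}, and concluding remarks in the last section.

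\section{Basic Notations and Definitions, and Statement of $(P^N)$}\label{notation}

\subsection{Basic Notations and Definitions}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $N_S(x)$ for the Clarke normal cone to $S$ at $x$. For a function $\varphi$ of one variable with bounded variation, $\varphi(t\pm)$ are its one-sided limits and $[\varphi]:=\varphi(t+)-\varphi(t-)$ is its jump. The \emph{diffuse part} of the measure $D\varphi$ is what remains when its atoms are removed.

Let $Q$ be an open rectangle in the $(t,s)$-plane. We use two standard facts from \cite[Section 3.11, Theorem 3.78 and Proposition 3.92]{AFP}.
\begin{enumerate}[(B1)]
\item If $w\in L^1(Q;\R^n)$ and the distribution $D_tw$ is a finite measure, then $w(\cdot,s)$ has bounded variation for a.e.\ $s$. Moreover $D_tw=Dw(\cdot,s)\otimes ds$ and $|D_tw|=|Dw(\cdot,s)|\otimes ds$.
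\item If $v\in BV(Q;\R^n)$, then $Dv=\nabla v\,dt\,ds+D^jv+D^cv$. The jump part $D^jv$ is concentrated on countably many $\CO^1$ curves. The Cantor part $D^cv$ is concentrated on the set where $v$ has an approximate limit $\tilde v$. Moreover, $\nabla v=0$ a.e.\ on $\{v=0\}$, and $D^cv$ vanishes on $\{\tilde v=0\}$.
\end{enumerate}

\subsection{Statement of $(P^N)$}

Let $C:=\{x\in\R^n:\psi_i(x)\le0,\ i=1,\dots,r\}$. We put $\n_i:=\nabla\psi_i$ and $\I(x):=\{i:\psi_i(x)=0\}$. Fix $x_0\in C$, $T>0$, $U\subset\R^m$ and a positive integer $N$. The points $t_l:=lT/N$ are the \emph{mesh points}. We identify $u=(u_1,\dots,u_N)\in U^N$ with the control equal to $u_l$ on $[t_{l-1},t_l)$, and denote by $x^u$ the solution of
\[
(D)\qquad \dot x(t)\in f(x(t),u(t))-N_C(x(t))\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0 .
\]
With $X(u):=x^u(T)$, the problem is
\[
(P^N)\colon\quad\text{Minimize }J(u):=g(X(u))\text{ over }u\in U^N .
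\]
This is the Mayer problem of \cite{NZ} restricted to the controls used by the algorithm of that paper, in which $N$ is also fixed.

\section{Hypotheses and Preparatory Results}\label{hypo}

\subsection{Hypotheses}

The following are assumed until the end of Section \ref{algo}.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item $f\colon\R^n\times\R^m\to\R^n$ is $\CO^1$, and $U$ is compact and convex with nonempty interior.
\item Each $\psi_i$ is $\CO^2$, the set $C$ is compact, and $0\notin\conv\{\n_i(x):i\in\I(x)\}$ for all $x\in C$.
\item For every $x\in C$ and every $I\subset\I(x)$, the family $(\n_i(y))_{i\in I}$ has constant rank for $y$ near $x$.
\item $g\colon\R^n\to\R$ is $\CO^1$.
\end{enumerate}
Hypothesis (H2) contains the positive linear independence assumed in \cite{NZ}, and (H3) is the constant rank condition of Janin \cite{janin}. By (H2), $N_C(x)$ is the cone generated by the $\n_i(x)$, $i\in\I(x)$, and $C$ is uniformly prox-regular. Hence $(D)$ has a unique solution, see \cite{ET}. A \emph{multiplier} for $u$ is a function $\xi\in L^\infty([0,T];\R^r)$ such that, almost everywhere,
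\[
\xi^i\ge0,\qquad \xi^i\psi_i(x^u)=0,\qquad \dot x^u=f(x^u,u)-\sum_i\xi^i\n_i(x^u).
\]

We now describe the scheme. Given $\gamma_k\to\infty$, let
\[
\xi_k^i(x):=\gamma_ke^{\gamma_k\psi_i(x)},\qquad \Xi_k:=\sum_i\xi^i_k,\qquad F_k(x,u):=f(x,u)-\sum_i\xi_k^i(x)\n_i(x).
\]
The penalized system of \cite{NZ} is $\dot x=F_k(x,u)$, $x(0)=x_0^k$. We allow any initial points with $x_0^k\to x_0$ and $\sup_k\Xi_k(x_0^k)<\infty$; those of \cite{NZ} are of this kind. Fix an explicit Runge--Kutta method with $\sum_\alpha b_\alpha=1$, such as Euler's method or RK4, and steps $\tau_k$ dividing $T/N$. One step of the method is
\[
\Psi_k(x,u):=x+\tau_k\sum_\alpha b_\alpha F_k(y_\alpha,u),\qquad\text{where}\quad y_\alpha:=x+\tau_k\sum_{\beta<\alpha}a_{\alpha\beta}F_k(y_\beta,u).
\]
The discrete trajectory is given by $x^k_{j+1}:=\Psi_k(x_j^k,u(j\tau_k))$. Its final point is denoted by $X_k(u)$, and $J_k:=g\circ X_k$. Until the end of Section \ref{algo} we assume that
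\begin{equation}\label{stepcond}
\gamma_k\tau_k\longrightarrow0 .
\end{equation}
We often omit the index $k$. The letter $K$ denotes constants independent of $k$, $j$ and $u$. The symbols $O$ and $o$ refer to $k\to\infty$ and are uniform in $j$ and $u$.

\subsection{Preparatory Results}

We begin with the geometric consequences of (H2) and (H3).

\begin{lemma}\label{geom}
There are $\delta,\eta,\kappa>0$ and compactly supported $\CO^1$ maps $P_I\colon\R^n\to\R^{n\times n}$, $I\subset\{1,\dots,r\}$, such that the following hold whenever $x\in C$ and $\psi_i(x)\ge-2\delta$ for all $i\in I$.
\begin{enumerate}[$(i)$]
\item $\|\sum_{i\in I}\xi^i\n_i(x)\|\ge\eta\sum_{i\in I}\xi^i$ for all $\xi^i\ge0$.
\item For $y$ near $x$, $P_I(y)$ is the orthogonal projection onto $\{\n_i(y):i\in I\}^\perp$. Moreover,
\[
\|z-P_I(x)z\|^2\le\kappa\sum_{i\in I}\ip{\n_i(x)}{z}^2,\qquad\forall z\in\R^n .
\]
\end{enumerate}
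\end{lemma}

\begin{proof}
As $\delta\downarrow0$, the compact set of points $x$ in question decreases to $C_I:=\{x\in C:I\subset\I(x)\}$. Thus $(i)$ follows from (H2). By (H3), the rank of $(\n_i)_{i\in I}$ is locally constant on a neighborhood of $C_I$. On that neighborhood the projection is $\CO^1$ and the least positive singular value of the family is continuous. Multiplying the projection by a cutoff function gives $(ii)$.
\end{proof}

The next lemma is the discrete form of the invariance property used in \cite{NZ}. Its proof does not use (H3).

\begin{lemma}\label{apriori}
There is $B>0$ such that $\Xi_k(x^k_j)\le B$, and hence $x_j^k\in C$, for all large $k$ and all $j$ and $u$. If $u^k\to u$, then the affine interpolants of the corresponding discrete trajectories converge uniformly to $x^u$, and every weak$^*$ cluster point of the step functions $\xi^i_k(x_j^k)$ is a multiplier for $u$.
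\end{lemma}

\begin{proof}
Let $M$ bound $\|f\|$ on $C\times U$, and take $B\ge2(M+2)/\eta$ with $B\ge\sup_k\Xi_k(x_0^k)$. Suppose that $\Xi(x)\le B$. Then $x\in C$ for large $k$, and by \eqref{stepcond},
\begin{equation}\label{slow}
y=x+O(\tau)\quad\Longrightarrow\quad \xi^i(y)=(1+o(1))\xi^i(x)\ \text{ and }\ F(y,u)=F(x,u)+o(1).
\end{equation}
By induction on $\alpha$, all stages satisfy $y_\alpha=x+O(\tau)$. Therefore
\begin{equation}\label{cons}
\Psi(x,u)=x+\tau\big(F(x,u)+o(1)\big).
\end{equation}
With $Y:=\sum_i\xi^i(x)\n_i(x)$, this gives
\[
\Xi(\Psi(x,u))=\Xi(x)+\gamma\tau\big(\ip{Y}{f(x,u)-Y}+o(1)\big).
\]
If $\Xi(x)\le B/2$, the right-hand side is at most $B$ for large $k$. Otherwise, since $\xi^i(x)=o(1)$ when $\psi_i(x)<-\delta$, Lemma \ref{geom}$(i)$ yields $\|Y\|\ge M+1$, and $\Xi$ decreases. This proves the bound.

The interpolants are thus equi-Lipschitz. Along a subsequence they converge uniformly to an arc $x$ in $C$, and the step functions converge weak$^*$ to functions $\xi^i\ge0$ that vanish where $\psi_i(x)<0$. By \eqref{cons}, $\dot x=f(x,u)-\sum_i\xi^i\n_i(x)$. Hence $x=x^u$ by uniqueness.
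\end{proof}

We turn to the derivative of one step. With all functions evaluated at $(x_j,u(j\tau))$, put $\lambda_{ij}:=\gamma\tau\xi^i$ if $\psi_i\ge-\delta$ and $\lambda_{ij}:=0$ otherwise, and define
\[
A_j:=f_x-\sum_i\xi^i\nabla^2\psi_i,\qquad L_j:=\tau A_j-\sum_i\lambda_{ij}\n_i\n_i\tr,\qquad \omega_j(v):=\tau\|v\|+\sum_i\lambda_{ij}|\ip{\n_i}{v}| .
\]
Note that $\lambda_{ij}=o(1)$. We call matrices $E_j$ \emph{negligible} if $\|E_jv\|+\|E_j\tr v\|\le o(1)\,\omega_j(v)$ for all $v$.

\begin{lemma}\label{expand}
For $y=x_j+O(\tau)$, the matrices $D_x\Psi(y,u(j\tau))-\Id-L_j$ are negligible. Moreover, $D_u\Psi=\tau(f_u+o(1))$ at $(x_j,u(j\tau))$.
\end{lemma}

\begin{proof}
We have $D_xF=f_x-\sum_i\xi^i\nabla^2\psi_i-\gamma\sum_i\xi^i\n_i\n_i\tr$. Let $y'=x_j+O(\tau)$. If $\psi_i(x_j)<-\delta$, then $\gamma\tau\xi^i(y')=o(\tau)$. Otherwise, by \eqref{slow},
\[
\gamma\tau(\xi^i\n_i\n_i\tr)(y')=(1+o(1))\lambda_{ij}(\n_i\n_i\tr)(x_j)+o(\tau),
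\]
where the factor $1+o(1)$ is a scalar. Hence $\tau D_xF(y')-L_j$ is negligible. In particular, $\tau D_xF(y')$ and its transpose have norm $o(1)$ and map each $v$ to a vector of norm at most $K\omega_j(v)$. A product of two or more such matrices is therefore negligible.

By the chain rule, $D_x\Psi(y)-\Id$ equals $\sum_\alpha b_\alpha\tau D_xF(y_\alpha)$ plus a fixed linear combination of such products. This proves the first claim. Finally $D_uy_\alpha=O(\tau)$ by induction, so $D_xF(y_\alpha)D_uy_\alpha=o(1)$, which proves the second.
\end{proof}

The following lemma bounds the total normal correction. For constant normals, estimates of this type are known \cite{DT,GT}, and they are dual to Meshulam's theorem on iterated affine projections \cite{meshulam}. To allow the normals to vary, we borrow a function introduced by Graf \cite{graf} in scattering theory.

\begin{lemma}\label{bv}
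Let $y_0,\dots,y_\ell\in C$ satisfy $\sum_j\|y_{j+1}-y_j\|\le\Lambda$. Let $\lambda_{ij}\ge0$ vanish when $\psi_i(y_j)<-\delta$, and satisfy $\sum_i\lambda_{ij}\|\n_i(y_j)\|^2\le1$. Put $S_j:=\Id-\sum_i\lambda_{ij}\n_i(y_j)\n_i(y_j)\tr$. If $v_{j+1}=S_jv_j+e_j$ for $j<\ell$, then
\[
\|v_\ell\|+\sum_{j<\ell}\sum_i\lambda_{ij}|\ip{\n_i(y_j)}{v_j}|\le K\Big(\|v_0\|+\sum_{j<\ell}\|e_j\|\Big),
\]
where $K$ depends only on $\Lambda$ and the functions $\psi_i$.
\end{lemma}

\begin{proof}
Since $\|S_j\|\le1$, every $\|v_j\|$ is at most $\|v_0\|+\sum\|e_j\|$. The indices split into at most $1+K\Lambda/\delta$ consecutive blocks, on each of which every $\psi_i(y_j)$ oscillates by at most $\delta$. It suffices to treat one block. We may thus assume that there is a set $I_0$ such that, for all $j<\ell$, $\lambda_{ij}=0$ for $i\notin I_0$ and $\psi_i(y_j)\ge-2\delta$ for $i\in I_0$.

Let $\e_{ij}:=\sgn\ip{\n_i(y_j)}{v_j}$, $z_\ell:=0$ and $z_j:=S_jz_{j+1}+\sum_i\lambda_{ij}\e_{ij}\n_i(y_j)$. Summation by parts gives
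\[
\sum_{j<\ell}\sum_i\lambda_{ij}|\ip{\n_i(y_j)}{v_j}|=\ip{z_0}{v_0}+\sum_{j<\ell}\ip{z_{j+1}}{e_j},
\]
so it remains to bound the $z_j$. Let $\bar M$ bound the $\|\n_i\|$ on $C$. Choose $c_0=0$ and $c_{d+1}>c_d+\kappa(r\bar M^2c_d+1)$, and define
\[
G(y,z):=\max_{I\subset I_0}\big(\|P_I(y)z\|^2+c_{|I|}\big)\ge\|z\|^2,\qquad y\in C.
\]

Fix $y=y_j$ with $j<\ell$, $i\in I_0$ and $|\e|\le1$. Let $z'$ be the projection of a point $z$ onto the hyperplane $\ip{\n_i(y)}{\cdot}=\e$. We claim that $G(y,z')\le G(y,z)$. Let $I$ attain the maximum in $G(y,z')$. Comparison with the empty set gives $\|z'-P_Iz'\|^2\le c_{|I|}$, whence $\ip{\n_{i'}}{z'}^2\le\bar M^2c_{|I|}$ for $i'\in I$. If $i\notin I$, Lemma \ref{geom}$(ii)$ gives
\[
\|P_{I\cup\{i\}}z'\|^2+c_{|I|+1}\ge\|z'\|^2-\kappa(r\bar M^2c_{|I|}+1)+c_{|I|+1}>\|P_Iz'\|^2+c_{|I|},
\]
a contradiction. Thus $i\in I$, so $P_Iz'=P_Iz$, and the claim follows.

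The point $z_j$ is a convex combination of $z_{j+1}$ and of such projections of $z_{j+1}$, the latter having weights $\lambda_{ij}\|\n_i(y_j)\|^2$. Since $G$ is convex in $z$ and the $P_I$ are bounded and Lipschitz,
\[
G(y_j,z_j)\le G(y_j,z_{j+1})\le\big(1+K\|y_{j+1}-y_j\|\big)G(y_{j+1},z_{j+1}).
\]
Hence $\|z_j\|^2\le c_re^{K\Lambda}$.
\end{proof}

\section{Key Results}\label{key}

The first two propositions of this section concern the scheme, and the last two concern the sweeping process itself.

\begin{proposition}\label{bounds}
The following hold for large $k$ and all $u,u'\in U^N$.
\begin{enumerate}[$(i)$]
\item If $v_{j+1}=(\Id+L_j+E_j)v_j+d_j$ with $E_j$ negligible, then
\[
\max_j\|v_j\|+\sum_j\omega_j(v_j)+\sum_j\|v_{j+1}-v_j\|\le K\Big(\|v_0\|+\sum_j\|d_j\|\Big).
\]
If $p_j=(\Id+L_j+E_j)\tr p_{j+1}$ and $p_{T/\tau}=q$, then
\[
\max_j\|p_j\|+\sum_j\omega_j(p_{j+1})+\sum_j\|p_{j+1}-p_j\|\le K\|q\| .
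\]
\item $\|DX_k(u)\|\le K$, and $X_k\to X$ uniformly on $U^N$.
\item $\|\dot x^u-\dot x^{u'}\|_{L^1}\le K\|u-u'\|$, and $\dot x^u$ has essential variation at most $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma_\ell:=\sum_{j<\ell}\sum_i\lambda_{ij}|\ip{\n_i(x_j)}{v_j}|$. Lemma \ref{bv}, with $e_j:=\tau A_jv_j+E_jv_j+d_j$, gives
\[
\|v_\ell\|+\sigma_\ell\le K\Big(\|v_0\|+\sum_j\|d_j\|+\tau\sum_{j<\ell}\|v_j\|\Big)+o(1)\sigma_\ell .
\]
We absorb the last term and apply the discrete Gronwall inequality. Since $\|v_{j+1}-v_j\|\le K\omega_j(v_j)+\|d_j\|$, the first estimate follows. The second is obtained in the same way, in reverse order.

By Lemma \ref{expand}, the derivative of $x_j$ with respect to $u$ in a unit direction satisfies the first recursion with $v_0=0$ and $d_j=O(\tau)$. This bounds $DX_k$, and with Lemma \ref{apriori} it proves $(ii)$. It also bounds the variation of this derivative in $j$. Integrating along the segment from $u$ to $u'$, we see that the difference of the two discrete trajectories has variation at most $K\|u-u'\|$. The first part of $(iii)$ follows by lower semicontinuity of the variation.

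Finally, let $V_j:=(x_{j+1}-x_j)/\tau$. If the steps $j$ and $j+1$ use the same control value, then
\begin{equation}\label{velocity}
V_{j+1}=\Big(\int_0^1D_x\Psi\big(x_j+\sigma\tau V_j,u(j\tau)\big)\,d\sigma\Big)V_j=(\Id+L_j+E_j')V_j ,
\end{equation}
with $E'_j$ negligible. At the other $N-1$ indices the same relation holds up to a bounded term $d_j$. By $(i)$, the sequence $(V_j)$ has variation at most $K$, and so has its weak$^*$ limit $\dot x^u$.
\end{proof}

\begin{definition}\label{adj}
Let $u\in U^N$, $x:=x^u$ and $q\in\R^n$. A function $p\in BV([0,T];\R^n)$ is an \emph{adjoint arc} for $(u,q)$ if there are a multiplier $\xi$ for $u$ and finite signed measures $\nu_i$, concentrated on $\{t:\psi_i(x(t))=0\}$, such that, with $A:=f_x(x,u)-\sum_i\xi^i\nabla^2\psi_i(x)$:
\begin{enumerate}[(a)]
\item $\displaystyle p(t)=q+\int_t^TA\tr p\,dt'-\sum_i\int_{(t,T]}\n_i(x)\,d\nu_i$ for all $t\in[0,T]$;
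\item $\xi^i\ip{\n_i(x)}{p}=0$ a.e., for $i=1,\dots,r$;
\item the Hamiltonian $\ip{p}{f(x,u)}$ is a.e.\ constant on each interval $(t_{l-1},t_l)$.
\end{enumerate}
We then put $\zeta(p):=\big(\int_{t_{l-1}}^{t_l}f_u(x,u_l)\tr p\,dt\big)_{l=1}^N\in\R^{mN}$.
\end{definition}

Up to the sign of $p$, (a) and (b) are the adjoint equation and the complementary slackness condition of \cite{NZpmp}. By (b), the Hamiltonian equals $\ip{p}{\dot x}$ almost everywhere.

\begin{proposition}\label{limit}
If $u^k\to u$ in $U^N$ and $q\in\R^n$, then every cluster point of $DX_k(u^k)\tr q$ equals $\zeta(p)$ for some adjoint arc $p$ for $(u,q)$.
\end{proposition}

\begin{proof}
We pass to a subsequence converging to the cluster point. Define the discrete adjoint by
\begin{equation}\label{back}
p_{T/\tau}:=q,\qquad p_j:=D_x\Psi(x_j,u^k(j\tau))\tr p_{j+1}=(\Id+L_j+E_j)\tr p_{j+1}.
\end{equation}
The $l$-th component of $DX_k(u^k)\tr q$ is then
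\begin{equation}\label{grad}
\sum_{t_{l-1}\le j\tau<t_l}D_u\Psi(x_j,u^k_l)\tr p_{j+1}.
\end{equation}
Let $p^k$ equal $p_{j+1}$ on $[j\tau,(j+1)\tau)$, and let $\nu_i^k$ be the measure with mass $\lambda_{ij}\ip{\n_i(x_j)}{p_{j+1}}$ at $j\tau$. By Proposition \ref{bounds}$(i)$, Helly's theorem and Lemma \ref{apriori}, we may assume that $p^k\to p$ pointwise and boundedly, that $\nu_i^k\to\nu_i$ weak$^*$, and that the step functions $\xi_k^i(x_j)$ converge weak$^*$ to a multiplier $\xi$. By Lemma \ref{expand}, \eqref{grad} converges to the $l$-th component of $\zeta(p)$.

On a compact set of times on which $\psi_i(x^u)<0$ we have $\lambda_{ij}=o(\tau)$, so $\nu_i$ is concentrated as required. Summing \eqref{back} and passing to the limit gives (a) outside a countable set, on which we redefine $p$. Since
\[
\sum_j\tau\xi_k^i(x_j)|\ip{\n_i(x_j)}{p_{j+1}}|\le\gamma^{-1}\sum_j\omega_j(p_{j+1})+o(1)\longrightarrow0,
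\]
we obtain (b). Inside a mesh interval, \eqref{velocity} and \eqref{back} give
\[
|\ip{p_{j+1}}{V_{j+1}}-\ip{p_j}{V_j}|=|\ip{(E'_j-E_j)\tr p_{j+1}}{V_j}|\le o(1)\,\omega_j(p_{j+1}).
\]
So the oscillation of $\ip{p_j}{V_j}$ on that interval tends to zero. As a step function of time, $\ip{p_j}{V_j}$ converges weak$^*$ to $\ip{p}{\dot x^u}$, and (c) follows.
\end{proof}

The next proposition describes how a one-parameter family of trajectories varies. It is essential that assertion $(ii)$ holds for \emph{every} $t$, because the measures $\nu_i$ may be singular.

\begin{proposition}\label{structure}
Let $s\mapsto u(s)\in U^N$ be Lipschitz on $[0,1]$, and put $x(t,s):=x^{u(s)}(t)$, $v:=\partial_tx$ and $w:=\partial_sx$. For a.e.\ $s$, the functions $v=v(\cdot,s)$ and $w=w(\cdot,s)$ have bounded variation and satisfy the following.
\begin{enumerate}[$(i)$]
\item The diffuse part of $Dw$ is absolutely continuous, with density $\dot w$. For a.e.\ $t\in(t_{l-1},t_l)$ and every $I$ such that $v=P_I(x)f(x,u_l)$ at $t$,
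\[
\dot w=\big(DP_I(x)w\big)f+P_I(x)\big(f_xw+f_uu_l'(s)\big).
\]
\item For every $t\in(0,T)$ there is $\theta\in\R$ such that $(w+\theta v)(t-)=(w+\theta v)(t+)$, and this vector is orthogonal to $\n_i(x(t,s))$ for all $i\in\I(x(t,s))$. One can take $\theta=0$ at the mesh points and outside a countable set.
\item $w(0+)=0$ and $w(T-)=\frac{d}{ds}X(u(s))$. The latter vector is orthogonal to $\n_i(x(T,s))$ for all $i\in\I(x(T,s))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Q:=(0,T)\times(0,1)$. By Proposition \ref{bounds}$(iii)$, $x$ is Lipschitz and $v\in BV(Q;\R^n)$. Since $D_tw=D_sv$, fact (B1) applies to $w$. We shall repeatedly use Fermat's rule in this form: if a curve in $C$ is differentiable at an interior value of its parameter, then its derivative there is orthogonal to all the active $\n_i$.

\emph{Step 1: the diffuse part.} On $Q_l:=(t_{l-1},t_l)\times(0,1)$, the finitely many functions $v_I:=P_I(x)f(x,u_l(s))$ are Lipschitz. At almost every point, $v$ is orthogonal to the active gradients and $f-v$ lies in their span, so $v=v_{\I(x)}$. Hence, wherever $v$ has an approximate limit, that limit equals one of the $v_I$. Applying (B2) to each $v-v_I$, we find that $D^cv=0$ on $Q_l$, and that $\nabla v=\nabla v_I$ a.e.\ on $\{v=v_I\}$.

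The singular part of $D_tw=D_sv$ is therefore concentrated on the mesh lines and on countably many $\CO^1$ curves. By Sard's theorem, the points of these curves at which the tangent is parallel to the $t$-axis project onto a null set of values of $s$. By (B1), they carry no mass of $D_tw$. Thus there is a countable union $\Sigma\subset Q$ of $\CO^1$ graphs $t=\vartheta(s)$, among which we include the mesh lines, such that $D_tw=\nabla_sv\,dt\,ds$ on $Q\setminus\Sigma$. By (B1) again, for a.e.\ $s$ we have $Dw(\cdot,s)=\nabla_sv(\cdot,s)\,dt$ outside the countable set $\Sigma_s:=\{t:(t,s)\in\Sigma\}$. Computing $\partial_sv_I$ and using Fubini's theorem, we obtain $(i)$.

\emph{Step 2: the times in $\Sigma_s$.} Consider one of the graphs, over a compact interval. By the theorems of Rademacher and Fubini, for a.e.\ small $\e$,
\[
\frac{d}{ds}x(\vartheta(s)+\e,s)=\big(w+\vartheta'(s)v\big)(\vartheta(s)+\e,s)\quad\text{for a.e. }s,
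\]
where $v$ and $w$ are taken right-continuous in $t$. We integrate in $s$ and let $\e\to0$ from either side through admissible values. By dominated convergence,
\[
\frac{d}{ds}x(\vartheta(s),s)=\big(w+\vartheta'(s)v\big)(\vartheta(s)\pm,s)\quad\text{for a.e. }s .
\]
With Fermat's rule, this proves $(ii)$ for $t\in\Sigma_s$, with $\theta=\vartheta'(s)$. At a mesh point we use the constant graph. The one-sided version of this argument for $\vartheta\equiv0$ and $\vartheta\equiv T$ proves $(iii)$.

\emph{Step 3: the other times.} We may assume that $s$ is a Lebesgue point of
\[
s'\mapsto\int_\Delta w(t,s')\,dt\qquad\text{and}\qquad s'\mapsto|Dw(\cdot,s')|(\Delta)
\]
for every open interval $\Delta\subset(0,T)$ with rational endpoints. The continuous function $W_\sigma:=(x(\cdot,s+\sigma)-x(\cdot,s))/\sigma$ is a.e.\ the mean of $w(\cdot,s')$ over $s'$ between $s$ and $s+\sigma$. Hence its oscillation on $\Delta$ is at most the mean of $|Dw(\cdot,s')|(\Delta)$. It follows that, for every $t\in\Delta$,
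\[
\limsup_{\sigma\to0}\Big\|W_\sigma(t)-\frac1{|\Delta|}\int_\Delta w(t',s)\,dt'\Big\|\le|Dw(\cdot,s)|(\Delta).
\]
If $t\notin\Sigma_s$, then $t$ is not an atom of $Dw(\cdot,s)$. Shrinking $\Delta$ to $t$, we see that $x(t,\cdot)$ is differentiable at $s$, with derivative $w(t\pm,s)$. Fermat's rule gives $(ii)$ with $\theta=0$.
\end{proof}

\begin{proposition}\label{pairing}
Let $s\mapsto u(s)\in U^N$ be Lipschitz on $[0,1]$. Then for a.e.\ $s$, for every $q\in\R^n$ and every adjoint arc $p$ for $(u(s),q)$,
\[
\ip{\zeta(p)}{u'(s)}=\Big\langle q,\frac{d}{ds}X(u(s))\Big\rangle .
\]
\end{proposition}

\begin{proof}
Fix $s$ as in Proposition \ref{structure}. We compute the derivative of the function $\ip{p}{w}$, which has bounded variation on $(0,T)$.

This function has no jumps. Indeed, given $t$, let $\theta$ be as in Proposition \ref{structure}$(ii)$ and let $z:=(w+\theta v)(t\pm)$. Then
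\[
[\ip{p}{w}]=\ip{[p]}{z}-\theta\,[\ip{p}{v}].
\]
The first term vanishes because, by (a), $[p]$ is a combination of active gradients. The second vanishes by (c) if $t$ is not a mesh point, and because $\theta=0$ if it is.

Outside a countable set, $\ip{\n_i(x)}{w}=0$ wherever $\psi_i(x)=0$. The diffuse parts of the $\nu_i$ therefore contribute nothing, and the product rule gives
\[
D\ip{p}{w}=\ip{p}{\dot w-Aw}\,dt .
\]
For a.e.\ $t\in(t_{l-1},t_l)$, let $I:=\{i:\xi^i(t)>0\}$, $P:=P_I(x)$ and $P':=DP_I(x)w$. We have $f=v+\sum_{i\in I}\xi^i\n_i$, with $v$ orthogonal to these $\n_i$, so $v=Pf=Pv$. Differentiating the identities $P_I^2=P_I$ and $P_I\n_i=0$ in the direction $w$ gives
\[
PP'P=0\qquad\text{and}\qquad P'\n_i=-P\nabla^2\psi_i\,w,\quad i\in I.
\]
Proposition \ref{structure}$(i)$ now yields $P\dot w=P(Aw+f_uu_l')$. Since $Pp=p$ by (b), we get $\ip{p}{\dot w-Aw}=\ip{p}{f_uu_l'}$. Therefore
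\[
\ip{p}{w}(T-)-\ip{p}{w}(0+)=\ip{\zeta(p)}{u'(s)}.
\]
Finally, $p(T-)-q$ is a combination of the gradients active at time $T$, and Proposition \ref{structure}$(iii)$ completes the proof.
\end{proof}

\section{Main Result and Numerical Algorithm}\label{algo}

For $u\in U^N$, let $\D(u)$ be the set of all cluster points of sequences $DX_k(u^k)$ with $u^k\to u$ in $U^N$. By Proposition \ref{bounds}$(ii)$ and a diagonal argument, $\D$ has nonempty values and compact graph.

\begin{theorem}\label{main}
Assume \textnormal{(H1)--(H4)}, $\gamma_k\to\infty$ and $\gamma_k\tau_k\to0$.
\begin{enumerate}[$(i)$]
\item For every Lipschitz curve $u(\cdot)$ in $U^N$ and a.e.\ $s$,
\[
\frac{d}{ds}X(u(s))=Zu'(s),\qquad\forall Z\in\D(u(s)).
\]
\item There is a $G_\delta$ set $\Omega\subset\inte U^N$ of full measure such that $X$ is strictly differentiable at every $u\in\Omega$, and
\[
DX_k(u^k)\to DX(u)\quad\text{and}\quad\nabla J_k(u^k)\to\nabla J(u)\qquad\text{whenever }u^k\to u\in\Omega .
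\]
In particular, $J_k\to J$ strongly in $W^{1,\varrho}(\inte U^N)$ for every $1\le\varrho<\infty$.
\item Let $\dist\big(0,\nabla J_k(u^k)+N_{U^N}(u^k)\big)\to0$, and let $u$ be a cluster point of $(u^k)$. Then there is an adjoint arc $p$ for $(u,\nabla g(X(u)))$ with $-\zeta(p)\in N_{U^N}(u)$. If $u\in\Omega$, then $\nabla J(u)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $Z\in\D(u)$ and $q\in\R^n$, Proposition \ref{limit} gives an adjoint arc $p$ for $(u,q)$ with $Z\tr q=\zeta(p)$. Thus $(i)$ follows from Proposition \ref{pairing}.

Let $\Omega:=\{u\in\inte U^N:\diam\D(u)=0\}$. This is a $G_\delta$ set, since $\diam\D(\cdot)$ is upper semicontinuous. For each coordinate vector $e$, the upper semicontinuous function $u\mapsto\diam(\D(u)e)$ vanishes a.e.\ on every segment parallel to $e$, by $(i)$. By Fubini's theorem, $\Omega$ has full measure.

Let $u\in\Omega$ and $\D(u)=\{Z\}$. For each $\e>0$ there is a ball around $u$ on which $\|DX_k-Z\|\le\e$ for all large $k$. Since $X_k\to X$, the map $u'\mapsto X(u')-Zu'$ is $\e$-Lipschitz on that ball. So $X$ is strictly differentiable at $u$ with $DX(u)=Z$. The rest of $(ii)$ follows from the chain rule and dominated convergence.

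Assertion $(iii)$ follows from Proposition \ref{limit}, the closedness of the graph of $N_{U^N}$, and $(ii)$.
\end{proof}

\begin{remark}\label{exact}
Theorem \ref{main} also holds for the exactly integrated penalized problems of \cite{NZ}. Indeed, for fixed $\gamma_k$, the map $X_k$ converges in $\CO^1(U^N)$ to the endpoint map of $\dot x=F_k(x,u)$ as the step tends to zero. It suffices to choose $\tau_k$ so small that \eqref{stepcond} holds and this $\CO^1$ distance is at most $1/k$.
\end{remark}

\begin{remark}
In the language of \cite{BP}, assertion $(i)$ says that $\D$ is a conservative Jacobian of $X$. The statements about $X$ do not involve $g$. They apply, for instance, to the intersection of two balls studied in \cite{NZ}, where $g$ is not smooth.
\end{remark}

Theorem \ref{main} allows us to replace the sequence of global minimizations in \cite{NZ} by Algorithm \ref{alg}, which takes one gradient step for each value of the penalty parameter. No relation between $\gamma_k$ and the step lengths $\rho_k$ is needed.

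\begin{algorithm}[htb]
\KwIn{$u^1\in U^N$; sequences with $\gamma_k\to\infty$, $\gamma_k\tau_k\to0$, $0<\rho_k\to0$ and $\sum_k\rho_k=\infty$}
\For{$k=1,2,\dots$}{
compute the discrete trajectory $(x_j^k)_j$ for the control $u^k$\;
compute $\nabla J_k(u^k)$ from \eqref{back} and \eqref{grad}, with $q=\nabla g(X_k(u^k))$\;
$u^{k+1}\gets$ the projection of $u^k-\rho_k\nabla J_k(u^k)$ onto $U^N$\;
}
\caption{Gradient method for $(P^N)$}\label{alg}
\end{algorithm}

Define
\[
\partial_*J(u):=\conv\{Z\tr\nabla g(X(u)):Z\in\D(u)\},\qquad \Sc:=\{u\in U^N:0\in\partial_*J(u)+N_{U^N}(u)\}.
\]
A point $u\in\Omega$ belongs to $\Sc$ exactly when $\nabla J(u)=0$. If the active gradients are linearly independent, then the multiplier is unique and the adjoint arcs form a convex set. In that case every point of $\Sc$ satisfies the optimality system of Theorem \ref{main}$(iii)$. The following proof uses the method of \cite{BHS,BPR}.

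\begin{theorem}\label{algthm}
The set $\Sc$ is nonempty and compact, and the iterates of Algorithm \ref{alg} satisfy
\[
\lim_{\ell\to\infty}\frac{\sum_{k\le\ell}\rho_k\dist(u^k,\Sc)}{\sum_{k\le\ell}\rho_k}=0 .
\]
If $J(\Sc)$ has empty interior, then $J(u^k)$ converges and $\dist(u^k,\Sc)\to0$.
\end{theorem}

\begin{proof}
The function $\mu(u):=\dist(0,\partial_*J(u)+N_{U^N}(u))$ is lower semicontinuous and vanishes exactly on $\Sc$, so $\Sc$ is compact. Let $\bar u$ be the piecewise affine curve that passes through $u^k$ at time $\sum_{j<k}\rho_j$. Its slopes are $-\nabla J_k(u^k)-\nu^k$, with $\nu^k\in N_{U^N}(u^{k+1})$ and $\|\nu^k\|\le\|\nabla J_k(u^k)\|\le K$. The distance from $(u^k,\nabla J_k(u^k))$ to the graph of $\partial_*J$ tends to zero.

By the Arzel\`a--Ascoli theorem and Mazur's lemma, any sequence of shifts $\bar u(\sigma+\cdot)$ with $\sigma\to\infty$ has a subsequence converging locally uniformly to a curve $y$ such that
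\[
\dot y=-\zeta-\nu,\qquad\zeta\in\partial_*J(y),\qquad\nu\in N_{U^N}(y)\quad\text{a.e.}
\]
Since $\ip{\nu}{\dot y}=0$ a.e., Theorem \ref{main}$(i)$ gives
\begin{equation}\label{descent}
\frac{d}{ds}J(y)=\ip{\zeta}{\dot y}=-\|\dot y\|^2\le-\mu(y)^2\quad\text{a.e.}
\end{equation}
As $J$ is bounded, $\Sc\ne\emptyset$. For each $\e>0$ there is $K_\e$ with $\dist(\cdot,\Sc)\le\e+K_\e\mu^2$ on $U^N$. By \eqref{descent} and compactness, for all large $\sigma$,
\[
\int_\sigma^{\sigma+1}\dist(\bar u,\Sc)\,ds\le2\e+K_\e\big(J(\bar u(\sigma))-J(\bar u(\sigma+1))\big).
\]
Summing over integers $\sigma$ and using $\rho_k\to0$ proves the first claim.

Now let $J(\Sc)$ have empty interior, and suppose that $\liminf J(\bar u)<c<c'<\limsup J(\bar u)$ with $c\notin J(\Sc)$. There are arbitrarily late times at which $J(\bar u)=c$, and after which $J(\bar u)\ge c$ until it reaches $c'$. Since $J(\bar u)$ is Lipschitz, we obtain a limit curve with $J(y(0))=c$ and $J(y)\ge c$ on an interval $[0,s_0]$, $s_0>0$. As $y(0)\notin\Sc$, this contradicts \eqref{descent}. Hence $J(\bar u)$ converges. Then $J$ is constant along every limit curve, and by \eqref{descent} every limit curve lies in $\Sc$.
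\end{proof}

\section{Examples}\label{examples}

We show that neither \eqref{stepcond} nor (H3) can be removed from Theorem \ref{main}. In both examples $N=m=1$. To make $C$ compact, we use a convex $\CO^\infty$ function $\varkappa\ge0$ of superlinear growth that vanishes on a ball containing all the trajectories considered.

\subsection{The step size condition}

\begin{theorem}\label{step}
There are data satisfying \textnormal{(H1)--(H4)}, with $n=r=2$, $C$ convex and linearly independent active gradients, that have the following property. For all but countably many $c\in(0,\frac12)$, Euler's method with $\gamma_k\tau_k=c$ produces equi-Lipschitz costs $J_k$ converging uniformly to $J$, and on no subinterval of $U$ does $J_k'$ converge to $J'$ almost everywhere.
\end{theorem}

\begin{proof}
For a small $\e\in(0,\frac18]$ to be fixed below, take
\[
\psi_1:=\tfrac\e2(x_1+x_2),\qquad\psi_2:=x_2+\varkappa,\qquad f:=\big(\tfrac{2u}\e-\e,\ \e\big),\qquad g:=x_1-x_2,
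\]
with $U:=[1,\frac32]$, $T:=2$, $x_0:=(-\frac2\e,0)$ and $x_0^k:=\big(-\frac2\e,\frac1{\gamma_k}\ln\frac{\e}{\gamma_k}\big)$. The exact trajectory slides along the face $\psi_2=0$, with multiplier $\e$, until the time $t_*(u):=(u-\e^2/2)^{-1}$. It then slides along the face $\psi_1=0$. Since $\nabla g$ is orthogonal to $\n_1$, we have $J(u)=g(x_0+Tf)+\e t_*(u)$.

\emph{Step 1: the scheme.} In the variables $a:=\e\xi^1_k/2$ and $b:=\xi_k^2/\e$, one Euler step is the map
\[
R(a,b):=\big(a\,e^{c(u-\e a-\e^2b/2)},\ b\,e^{c(\e(1-b)-a)}\big),
\]
which does not depend on $k$. The orbit $(a_j,b_j)$ starts with $b_0=1$ and $\ln a_0=-\gamma_k+O(\ln\gamma_k)$, and
\begin{equation}\label{Jk}
J_k(u)=g(x_0^k+Tf)+\e\tau_k\sum_{0\le j<T/\tau_k}b_j .
\end{equation}

Let $(c,u)\in(0,\frac12)\times(\frac12,2)$. Since $\alpha\mapsto\alpha e^{-c\alpha}$ increases on $[0,2]$, the rectangle $0<\e a\le u$, $0<b\le1$ is invariant. For the same reason, $a_j$ grows by a factor at least $e^{c/5}$ per step until it exceeds $2$, and stays above $2$ afterwards. From then on $b_{j+1}\le e^{-c}b_j$, and the orbit converges to the attracting fixed point $(u/\e,0)$. We also have $1-b_j\le c\sum_{i<j}a_i$.

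The Jacobian of one Euler step with respect to $x$ is $\Id$ minus a positive semidefinite matrix of trace $c\e(a+b)<2$. Its norm is thus at most $1$, and the $J_k$ are equi-Lipschitz.

\emph{Step 2: a periodic error term.} The fixed point $(0,1)$ has the eigenvalues $\lambda:=e^{c(u-\e^2/2)}>1$ and $\lambda':=1-c\e$. By Poincar\'e's construction of the unstable manifold,\footnote{Let $e_u=(1,*)$ be the eigenvector for $\lambda$, and let $A$ be small. After $j=\lfloor l/2\rfloor$ steps, the orbit of $(\lambda^{-l}A,1)$ is at $(0,1)+\lambda^{j-l}\big(Ae_u+O(|\lambda'/\lambda|^j+|\lambda|^{j-l})\big)$. The remaining steps amplify differences by $O(|\lambda|^{l-j})$. So consecutive terms of the sequence differ by a geometrically small amount, also for nearby complex parameters. Applying $R$ finitely many times covers all $A$.} the limit
\[
\Theta(A):=\lim_{l\to\infty}R^l(\lambda^{-l}A,1)
\]
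exists locally uniformly and is analytic in $(A,c,u,\e)$, also near $\e=0$. It satisfies $\Theta(\lambda A)=R(\Theta(A))$ and $\Theta(A)=(A+O(A^2),1+O(A))$. With $\Theta_2$ its second component, define
\[
\varphi(\theta):=\theta+\sum_{j\ge0}\Theta_2(\lambda^{\theta+j})+\sum_{j<0}\big(\Theta_2(\lambda^{\theta+j})-1\big).
\]
This function is $1$-periodic. It is real analytic in $(\theta,c,u)$, because both series converge geometrically in a complex neighborhood of each point. For the first series this follows from the attraction to $(u/\e,0)$.

Write $a_0=\lambda^{\theta_k(u)}$, so that $\tau_k\theta_k\to-t_*$ in $\CO^1(U)$. Write also $\theta_k=\theta-l$, with $\theta\in[0,1)$ and $l$ an integer. Then $l\to\infty$, $T/\tau_k-l\to\infty$, and $b_{l+j}=\Theta_2(\lambda^{\theta+j})+o(1)$ for each fixed $j$. The geometric bounds of Step 1 allow us to sum over $j$, so the sum in \eqref{Jk} equals $-\theta_k+\varphi(\theta_k)+o(1)$. Thus, uniformly on $U$,
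\begin{equation}\label{ripple}
J_k=\tilde J_k+\e\tau_k\big(\varphi(\theta_k)+o(1)\big),\qquad\text{where }\tilde J_k\to J\text{ in }\CO^1(U).
\end{equation}

\emph{Step 3: $\varphi$ is not constant.} Let $\Phi(c,u):=\int_0^1\varphi'(\theta)e^{-2\pi i\theta}\,d\theta$. For $\e=0$ we have $\Theta_2(A)=\exp(-cA/(\lambda-1))$. Hence, with $\Gamma$ denoting Euler's function,
\[
|\Phi|=\Big|\int_0^\infty A^{-2\pi i/\ln\lambda}\,\Theta_2'(A)\,dA\Big|=\Big|\Gamma\Big(1-\frac{2\pi i}{\ln\lambda}\Big)\Big|\ne0 .
\]
The bounds of Step 1 are uniform in $\e$, so $\varphi$ converges uniformly as $\e\downarrow0$, and $\Phi$ is continuous at $\e=0$. We fix $\e>0$ such that $\Phi(\frac14,1)\ne0$. By analyticity, $\Phi(c,1)\ne0$ for all but countably many $c\in(0,\frac12)$. For each such $c$, the function $\Phi(c,\cdot)$ has finitely many zeros in $U$.

Let $\Delta\subset U$ be a compact interval free of these zeros. As $u$ runs through $\Delta$, the phase $\theta_k$ runs through at least $1/(K\tau_k)$ periods. By \eqref{ripple}, $J_k-\tilde J_k$ oscillates by at least $\tau_k/K$ on each of them. Therefore $\liminf_k\int_\Delta|J_k'-J'|\,du>0$. Since the $J_k'$ are uniformly bounded, they do not converge to $J'$ a.e.\ on $\Delta$.
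\end{proof}

\begin{remark}\label{needH}
In this example, let $p=(1,-1)$ on $[t_*,T]$ and $p=(\alpha,0)$ on $[0,t_*)$. Conditions (a) and (b) of Definition \ref{adj} hold for every $\alpha\in\R$, and $\zeta(p)=\frac2\e(\alpha t_*+T-t_*)$ takes every real value. Only one value of $\alpha$ satisfies (c). Hence Proposition \ref{pairing} is false without the conservation of the Hamiltonian.
\end{remark}

\subsection{The rank condition}

In the next example, the sweeping process folds a segment of states in half infinitely many times, and so reduces it to a point. The penalized system performs only finitely many of the folds. We write $J_\gamma$ for the cost of the exactly integrated penalized system.

\begin{theorem}\label{fold}
There are $\CO^\infty$ data with $n=5$ and $r=2$, satisfying \textnormal{(H1)}, \textnormal{(H2)}, \textnormal{(H4)} and all the hypotheses of \textnormal{\cite{NZ}}, for which $J(u)=u/2$, whereas
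\begin{equation}\label{zigzag}
J_{\gamma}(u)=\frac u2+\dist\big(u,2^{1-k}\mathbb Z\big)+o(2^{-k}),\qquad\gamma=2^{11k/8},
\end{equation}
uniformly on $U$ as $k\to\infty$ through the powers of $2$. Along this sequence, every point of $U$ is a limit of local minimizers of $J_\gamma$, and on no subinterval of $U$ does $J_\gamma'$ converge to $J'$ almost everywhere.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} The state is $x=(\theta,y,z,x_5)$ with $z\in\R^2$. Let $j_0$ be a large power of $2$. For $j\ge j_0$, put $\Delta_j:=[-\frac1j,-\frac1{j+1}]$ and $c_j:=(2^{-j-1},0)$. Put $a_j:=2^{-k/2}$, where $k$ is the power of $2$ with $k\le j<2k$. Thus $2^{-j/2}\le a_j\le2^{-j/4}$.

By rescaling two fixed smooth profiles, choose a function $\chi_j$ with values in $[0,1]$, supported inside $\Delta_j$ and equal to $1$ on its middle third, and a nondecreasing function $\beta_j$ that goes from $0$ to $\pi$ within that middle third. Let $e_j:=(\cos\beta_j,\sin\beta_j)$, $\nu_j:=(\sin\beta_j,-\cos\beta_j)$, and
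\[
\phi(x):=\sum_{j\ge j_0}a_j\chi_j(\theta)\ip{\nu_j(\theta)}{z-c_j},
\]
cut off smoothly outside the ball on which $\varkappa=0$. The derivatives of $\chi_j$ and $\beta_j$ grow polynomially in $j$. So $\phi$ is $\CO^\infty$, and its $\CO^1$ norm tends to $0$ as $j_0\to\infty$. Take
\[
\psi_1:=y+\varkappa,\qquad\psi_2:=2\psi_1+\phi,\qquad f:=\big(1,1,(u\chi(\theta),0),u\big),\qquad g:=z_1+\tfrac18x_5,
\]
where $\chi\ge0$ is smooth, supported in $(-3,-2)$ and has integral $1$. Let $U:=[0,2^{-j_0}]$, $T:=4$ and $x_0^k:=x_0:=(-3,-1,0,0,0)\in\inte C$.

The set $\{\psi_1\le0\}$ is a smooth convex body, and $\psi_2$ is a $\CO^1$-small perturbation of $2\psi_1$. Hence, for large $j_0$, both sublevel sets are compact with connected boundary, and the active gradients are positively linearly independent. Also $f$ is affine in $u$. So the stated hypotheses hold. We take $j_0$ so large that, in addition, $\|\nabla\phi\|\le\frac1{10}$ and $2^{-j}\beta_j'\le a_j/10$ for all $j\ge j_0$.

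\emph{Step 2: the penalized system.} We have $\dot y=1-\xi^1-2\xi^2$. For $t\le2$, the function $\phi$ vanishes near the trajectory and $y$ solves a scalar autonomous equation. At $t=2$, this gives $\theta=-1$, $z=(u,0)$ and $\frac14\le\Xi\le1$. Afterwards,
\[
\dot\Xi=\gamma\big(\xi^1\dot y+\xi^2(2\dot y+\phi_\theta-\xi^2\|\nabla\phi\|^2)\big),
\]
which is positive when $\Xi=\frac14$ and negative when $\Xi=2$. So $\frac14\le\Xi\le2$, and $\dot\theta=1-\xi^2\phi_\theta\in[\frac45,\frac65]$. In particular, $\theta$ passes $0$ before time $T$.

We now use $\theta$ as the time variable. On $\Delta_j$ we have $z'=-\mu\nu_j$, where $\mu:=a_j\chi_j\xi^2/\dot\theta\ge0$. The identity $\xi^2=\gamma^{-1}e^{\gamma\phi}(\xi^1)^2$ and the bounds on $\Xi$ show that $\xi^2\le4e/\gamma$ if $\gamma\phi\le1$, and that $\xi^2\ge\frac18$ if $\gamma\phi\ge2\ln\gamma$. Hence
\begin{equation}\label{mu}
\mu\le\frac{14}\gamma\ \text{ if }\gamma\phi\le1,\qquad\quad \mu\ge\frac{a_j}{10}\ \text{ if }\chi_j=1\text{ and }\gamma\phi\ge2\ln\gamma .
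\end{equation}

\emph{Step 3: the folds with $j<k$ are performed.} Define a reference path $\bar z$ starting at $(u,0)$ as follows. Suppose that it enters $\Delta_j$ at $c_j+(h,0)$ with $|h|\le2^{-j-1}$. If $h\le0$, it stays at rest. If $h>0$, it equals $c_j+he_j$ on $\Delta_j$. In both cases it leaves $\Delta_j$ at $c_j-(|h|,0)$. By induction,
\[
\bar z(-1/k)=\big(\dist(u,2^{1-k}\mathbb Z),0\big).
\]
Moreover, $\bar z'=-\bar\mu\nu_j$ with $0\le\bar\mu\le a_j/10$, and $\ip{\nu_j}{\bar z-c_j}\le0$. Where $\bar\mu>0$, this last quantity vanishes and $\chi_j=1$.

Let $\gamma=2^{11k/8}$ and $d:=2^{1+k/4}\gamma^{-1}\ln\gamma$. For $j<k$ we have $a_j\ge2^{-k/4}$, so $\gamma a_jd\ge2\ln\gamma$. On $\Delta_j$, the errors $\sigma:=\ip{e_j}{z-\bar z}$ and $\rho:=\ip{\nu_j}{z-\bar z}$ satisfy
\[
\sigma'=-\beta_j'\rho,\qquad\rho'=\beta_j'\sigma+\bar\mu-\mu .
\]
By \eqref{mu}, $\mu\ge\bar\mu$ where $\rho>d$, and $\mu\le14/\gamma$ where $\rho<0$. Put $\tilde\rho:=\sgn(\rho)\max\{|\rho|-d,0\}$ and $E:=(\sigma^2+\tilde\rho^2)^{1/2}$. Then
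\[
EE'=\beta_j'\sigma(\tilde\rho-\rho)+\tilde\rho(\bar\mu-\mu)\le E\big(\beta_j'd+14/\gamma\big).
\]
The function $E$ starts at $0$ and is continuous from one interval $\Delta_j$ to the next. Hence, at $\theta=-1/k$,
\[
\|z-\bar z\|\le E+d\le(k\pi+1)d+14/\gamma=O(k^22^{-9k/8})=o(2^{-k}).
\]

\emph{Step 4: the folds with $j\ge k$ are not performed.} For $\theta\ge-1/k$, as long as $\|z\|\le2^{1-k}$, we have $\gamma|\phi|\le2^{11k/8}\,2^{-k/2}\,2^{2-k}\le1$ for large $k$. By \eqref{mu}, $z$ therefore moves by at most $14/\gamma=o(2^{-k})$ up to time $T$. Since $x_5(T)=4u$, this proves \eqref{zigzag}. The penalized trajectories converge to $x^u$ without (H3), by \cite{NZ} or Lemma \ref{apriori}, so $J(u)=u/2$.

Let $u_0\in2^{1-k}\mathbb Z$ be interior to $U$. By \eqref{zigzag}, $J_\gamma(u_0\pm2^{-k})>J_\gamma(u_0)$, so $J_\gamma$ has a local minimizer within $2^{-k}$ of $u_0$. Formula \eqref{zigzag} also gives $\liminf\int_\Delta|J'_\gamma-J'|\,du\ge|\Delta|$ for every interval $\Delta\subset U$. The $J_\gamma'$ are uniformly bounded, because the symmetric part of $D_xF$ is bounded above along the trajectories. So they do not converge to $J'$ a.e.\ on $\Delta$.
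\end{proof}

As in Remark \ref{exact}, the same conclusions hold for the Runge--Kutta costs when the steps are small enough.

\section{Conclusions}

We have shown that the exponential penalty method, discretized by any explicit Runge--Kutta scheme with $\gamma\tau\to0$, computes asymptotically correct gradients at almost every control when the constraints have constant rank. The limits of these gradients obey the chain rule along every Lipschitz curve of controls, which justifies a gradient method with a single loop. No information about the contact structure is needed, since the conservation of the Hamiltonian replaces the detection of switches. The two examples show that convergence of trajectories and optimal values does not by itself make local optimization reliable.

Several questions remain. We have obtained no rate of convergence for the gradients, and the number $N$ of control intervals is fixed. On the exceptional null set, we do not claim that the limits of the computed gradients are Clarke subgradients. The convergence of Algorithm \ref{alg} to $\Sc$ is proved in the mean, and for the whole sequence only when $J(\Sc)$ has empty interior. Finally, the data in Theorem \ref{fold} are not analytic, and we do not know whether analyticity can replace (H3).

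\end{document}
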